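# Expected Traces and the Minimax Rate of On-Policy Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected eligibility traces allow the rewards of one episode to be credited to actions taken in others. We ask how much any method can gain from this when the traces must be learned and states need not repeat. The task is to estimate a policy gradient from $n$ on-policy episodes of length $H\le n$, with bounded rewards and scores and arbitrary time-dependent Markov dynamics. Suppose that the expected trace and the centred value function lie in the unit Hölder ball of order $\alpha<d/2$ on $[0,1]^d$, and that an exact critic would give mean squared error $O(H/n)$. We prove that, up to a logarithmic factor, the minimax mean squared error is

$$\frac Hn+\min\Big\{\frac{H^2}{n},\ H^{4/3}\,n^{-\frac23(1+2\alpha/d)}\Big\}.$$

A bootstrapped mixture of expected and instantaneous traces, tuned to $\alpha$, attains this rate without Bellman completeness, mixing or coverage assumptions. For $\alpha<d/4$ and large $n$, no estimator improves on the worst case of REINFORCE by more than a constant. For $\alpha>d/4$, error $O(H/n)$ becomes attainable at about $H^{d/(4\alpha-d)}$ episodes. Under explicit conditions on the horizon, we also treat unequal smoothness and arbitrary bounded features.

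---

An agent that improves its policy must work out which of its actions caused which rewards. REINFORCE (Williams 1992) credits each reward to every earlier action of the same episode. This is unbiased, but the noise of those actions accumulates. Van Hasselt et al. (2021) proposed to replace the eligibility trace by its conditional expectation given the current state, so that episodes which reach similar states share credit. They also introduced a mixture of the two kinds of trace, suggested learning it by bootstrapping, and named policy gradients as a possible application.

Their variance results concern a single update, made with exact traces or tabular averages. With function approximation, each bootstrapping step adds an error, and later steps inherit it. As an example, suppose that two episodes pass through similar but distinct states. Pooling their traces removes some noise and misplaces some credit. Over a long episode it is not obvious which effect wins, or whether a different method would do better.

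Existing guarantees for gradient estimation do not settle this. Discounted and truncated traces are analysed under mixing assumptions (Baxter and Bartlett 2001; Johari, Peng, and Xing 2025). Fitted methods assume a function class that is closed under Bellman operators (Ni et al. 2022; Huang and Jiang 2024). Kallus and Uehara (2020) attain the asymptotic efficiency bound at a fixed horizon, provided auxiliary functions are learned at rates whose exponents sum to at least $1/2$. At the usual regression rates, this requires a common smoothness of at least $d/2$.

We determine the minimax error jointly in the number of episodes and the horizon, for bounded problems with $H\le n$. Approximation assumptions are placed on just two functions, the value and the expected trace. We first bound the error of learned traces on every such problem. We then construct environments on which no estimator does substantially better, whether it uses a critic, a model or anything else. When the two functions satisfy the same approximation bound, the results match up to constants for general features and up to a logarithm for Hölder classes. Unequal bounds are covered for a possibly smaller range of horizons.

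## Background

An episode consists of $S_1,A_1,R_1,\dots,S_H,A_H,R_H,S_{H+1}$, where $A_t\sim\pi_t(\cdot|S_t)$ and $(R_t,S_{t+1})\sim p_t(\cdot|S_t,A_t)$. The policy is known. The dynamics and the initial distribution are not.

Let $\psi_t$ be the derivative of $\log\pi_t(A_t|S_t)$ with respect to one policy parameter, so that $\mathbb E[\psi_t|S_t]=0$. Several parameters are treated coordinate-wise. With the instantaneous trace $e_t=\sum_{u<t}\psi_u$, the policy gradient is

$$g=\sum_{t=1}^H\mathbb E[(e_t+\psi_t)R_t].$$

Write $\tilde R_t=R_t-\mathbb ER_t$. The *expected trace* and the *centred value* are

$$z_t(s)=\mathbb E[e_t\mid S_t=s],\qquad v_t(s)=\mathbb E\Big[\sum_{u=t}^H\tilde R_u\ \Big|\ S_t=s\Big].$$

Thus $z_1=0$ and $v_{H+1}=0$. We abbreviate $z_t(S_t)$ and $v_t(S_t)$ to $z_t$ and $v_t$. Each function has a temporal-difference (TD) error, one forward in time and one backward:

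$$\delta_t=\tilde R_t+v_{t+1}-v_t\quad(t\le H),\qquad \varepsilon_t=z_t+\psi_t-z_{t+1}\quad(t<H).$$

Throughout, a *problem* $P$ is such an environment and policy with

$$|R_t|,\ |\psi_t|,\ |z_t|,\ |v_t|\le1 .\tag{1}$$

The bound on $v_t$ is the finite-horizon analogue of a bounded bias span. Returns may still be of order $H$, and the process need not mix.

An actor-critic that is given the true value function averages $\sum_t\psi_t\delta_t$ over episodes. This is unbiased, because $\mathbb E[\psi_t\delta_t]=\mathbb E[\psi_t\sum_{u\ge t}R_u]$. Its mean squared error on $n$ independent episodes is $V(P)/n$, where

$$V(P)=\operatorname{Var}\Big(\sum_t\psi_t\delta_t\Big).$$

We compare this benchmark with the minimax risk of a class of problems,

$$\mathcal R(\mathcal P)=\inf_{\hat g}\ \sup_{P\in\mathcal P}\ \mathbb E(\hat g-g)^2 ,$$

where the infimum is over all estimators based on $n\ge2$ episodes. Our classes impose $V(P)\le V$ for a number $V\in[17H,17H^2]$. The constant $17$ is chosen for convenience. At the upper end of this range the constraint is vacuous.

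## Expected traces for policy gradients

### The algorithm

Bold symbols denote vectors in $\mathbb R^n$ with one entry per episode. The matrix $J=I-\mathbf 1\mathbf 1^\top/n$ subtracts the batch mean. Let $x(s)$ be features of any dimension with $\|x(s)\|\le1$, and let $X_t$ have rows $x(S^i_t)^\top$.

**Algorithm 1** (mixture traces, with parameter $\eta\in(0,1]$)

1. Set $\boldsymbol y\leftarrow\boldsymbol0$ and $\hat g\leftarrow0$.
2. For $t=1,\dots,H$:
   - $\boldsymbol u\leftarrow\boldsymbol y+\boldsymbol\psi_t$
   - $\hat g\leftarrow\hat g+\boldsymbol u^\top J\boldsymbol R_t/(n-1)$
   - $w\leftarrow\arg\min_w\ \|\boldsymbol u-X_{t+1}w\|^2+\|w\|^2/\eta$
   - $\boldsymbol y\leftarrow\eta\,\boldsymbol u+(1-\eta)X_{t+1}w$
3. Return $\hat g$.

This is a batch version of ET($1,\eta$) of van Hasselt et al. (2021), with their bootstrapped target and ridge regression as the learner. Learning $z_t$ by a backward recursion goes back to Morimura et al. (2010). For $\eta=1$, the algorithm is REINFORCE with a leave-one-out baseline.

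### Interpretation and general smoothers

Algorithm 1 has the form

$$\boldsymbol y_1=\boldsymbol0,\qquad \boldsymbol y_{t+1}=W_{t+1}(\boldsymbol y_t+\boldsymbol\psi_t),\qquad \hat g=\frac1{n-1}\sum_{t=1}^H(\boldsymbol y_t+\boldsymbol\psi_t)^\top J\boldsymbol R_t .\tag{2}$$

We call $W_t$ a *smoother* if it is symmetric, satisfies $0\preceq W_t\preceq I$, and depends only on the $n$ states at time $t$. Its off-diagonal entries move eligibility between episodes. We write $Q_t=I-W_t$. In Algorithm 1, $\eta=1$ gives $W_t=I$, and $\eta=k/(1+k)$ gives

$$Q_t=\big((1+k)I+kX_tX_t^\top\big)^{-1}.\tag{3}$$

## Theoretical analysis

We start with a deterministic inequality that limits how approximation errors accumulate.

**Lemma 1.** *Let $0\preceq W_j\preceq I$ be symmetric and $Q_j=I-W_j$. If $\boldsymbol u_0=\boldsymbol0$ and $\boldsymbol u_j=W_j\boldsymbol u_{j-1}-Q_j\boldsymbol f_j$, then for every $m$,*

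$$\|\boldsymbol u_m\|^2+\sum_{j=1}^m\boldsymbol u_{j-1}^\top Q_j\boldsymbol u_{j-1}\le\sum_{j=1}^m\boldsymbol f_j^\top Q_j\boldsymbol f_j .$$

*Proof.* Since $Q^2\preceq Q$,

$$\|\boldsymbol u-Q(\boldsymbol u+\boldsymbol f)\|^2\le\|\boldsymbol u\|^2-2\boldsymbol u^\top Q(\boldsymbol u+\boldsymbol f)+(\boldsymbol u+\boldsymbol f)^\top Q(\boldsymbol u+\boldsymbol f).$$

The right side equals $\|\boldsymbol u\|^2-\boldsymbol u^\top Q\boldsymbol u+\boldsymbol f^\top Q\boldsymbol f$. Sum over the steps. ∎

The Markov property is used in both directions of time. Let $\mathcal F_t$ contain all episodes up to and including the states $S_t$. Let $\mathcal G_t$ contain all episodes from the states $S_t$ onwards.

**Lemma 2.** *Let $M_t$ be bounded random matrices with $n$ columns.*

*(a) If each $M_t$ is $\mathcal F_t$-measurable, then $\mathbb E\|\sum_tM_t\boldsymbol\delta_t\|^2\le16\sum_t\mathbb E\|M_t\|_F^2$.*

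*(b) If each $M_t$ is $\mathcal G_{t+1}$-measurable, then $\mathbb E\|\sum_tM_t\boldsymbol\varepsilon_t\|^2\le9\sum_t\mathbb E\|M_t\|_F^2$.*

*Proof.* See Appendix A.

We compare (2) with an ideal doubly robust estimator (cf. Kallus and Uehara 2020) that knows both $z$ and $v$:

$$g^*=\frac1{n-1}\Big[\sum_{t=1}^H(\boldsymbol z_t+\boldsymbol\psi_t)^\top J\boldsymbol R_t+\sum_{t=1}^{H-1}\boldsymbol\varepsilon_t^\top J\boldsymbol v_{t+1}\Big].$$

**Lemma 3.** $\ \|g^*-g\|_{L^2}\le\sqrt{V(P)/n}+5\sqrt{H/n}+10H/(n-1)$.

*Proof.* See Appendix A.

**Proposition 1.** *For any problem and any smoothers, let $\boldsymbol c_t=J\boldsymbol v_t$ and*

$$Z=\sum_{t=2}^H\boldsymbol z_t^\top Q_t\boldsymbol z_t,\qquad Y=\sum_{t=2}^H\boldsymbol c_t^\top Q_t\boldsymbol c_t,\qquad D=\sum_{t=2}^H\sum_{m=1}^H\operatorname{tr}W_t^{2m}.$$

*Then the estimator (2) satisfies*

$$(n-1)\|\hat g-g^*\|_{L^2}\le2\sqrt{\mathbb E[ZY]}+4\sqrt{H\,\mathbb EZ}+3\sqrt{H\,\mathbb EY}+12\sqrt{\mathbb ED}.$$

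*Proof.* Let $\boldsymbol\xi_t=\boldsymbol y_t-\boldsymbol z_t$. Because $\boldsymbol y_t+\boldsymbol\psi_t=\boldsymbol\xi_t+\boldsymbol\varepsilon_t+\boldsymbol z_{t+1}$,

$$\boldsymbol\xi_1=\boldsymbol0,\qquad\boldsymbol\xi_{t+1}=W_{t+1}(\boldsymbol\xi_t+\boldsymbol\varepsilon_t)-Q_{t+1}\boldsymbol z_{t+1}.$$

Also $J\boldsymbol R_t=J\boldsymbol\delta_t+\boldsymbol c_t-\boldsymbol c_{t+1}$ and $\boldsymbol c_{H+1}=\boldsymbol0$. Summation by parts gives

$$\begin{aligned}(n-1)(\hat g-g^*)&=\sum_{t=1}^H\boldsymbol\xi_t^\top J\boldsymbol\delta_t+\sum_{t=1}^{H-1}(\boldsymbol\xi_{t+1}-\boldsymbol\xi_t-\boldsymbol\varepsilon_t)^\top\boldsymbol c_{t+1}\\&=\sum_{t=1}^H\boldsymbol\xi_t^\top J\boldsymbol\delta_t-\sum_{t=2}^H\boldsymbol c_t^\top Q_t(\boldsymbol\xi_{t-1}+\boldsymbol\varepsilon_{t-1}+\boldsymbol z_t).\end{aligned}$$

Split $\boldsymbol\xi_t=\boldsymbol\xi^z_t+\boldsymbol\xi^\varepsilon_t$, where both parts start at zero and

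$$\boldsymbol\xi^z_t=W_t\boldsymbol\xi^z_{t-1}-Q_t\boldsymbol z_t,\qquad\boldsymbol\xi^\varepsilon_t=W_t(\boldsymbol\xi^\varepsilon_{t-1}+\boldsymbol\varepsilon_{t-1}).$$

Then $(n-1)(\hat g-g^*)=-T_1+T_2-T_3+T_4$, with the four terms defined below.

*First,* let $T_1=\sum_t\boldsymbol c_t^\top Q_t(\boldsymbol\xi^z_{t-1}+\boldsymbol z_t)$. Lemma 1 gives $\sum_t(\boldsymbol\xi^z_{t-1})^\top Q_t\boldsymbol\xi^z_{t-1}\le Z$. By Cauchy–Schwarz, $|T_1|\le2\sqrt{ZY}$.

*Second,* let $T_2=\sum_t(\boldsymbol\xi^z_t)^\top J\boldsymbol\delta_t$. The vector $\boldsymbol\xi^z_t$ is $\mathcal F_t$-measurable, and $\|\boldsymbol\xi^z_t\|^2\le Z$ by Lemma 1. Lemma 2(a) gives $\mathbb ET_2^2\le16H\,\mathbb EZ$.

*Third,* let $T_3=\sum_t\boldsymbol c_t^\top Q_t(\boldsymbol\xi^\varepsilon_{t-1}+\boldsymbol\varepsilon_{t-1})$. Unrolling $\boldsymbol\xi^\varepsilon$ and using the symmetry of the smoothers,

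$$T_3=\sum_{t<H}\boldsymbol\zeta_{t+1}^\top\boldsymbol\varepsilon_t,\qquad\text{where}\quad\boldsymbol\zeta_{H+1}=\boldsymbol0,\quad\boldsymbol\zeta_t=W_t\boldsymbol\zeta_{t+1}+Q_t\boldsymbol c_t .$$

The vector $\boldsymbol\zeta_{t+1}$ is $\mathcal G_{t+1}$-measurable. Lemma 1, applied backward in time, gives $\|\boldsymbol\zeta_{t+1}\|^2\le Y$. Lemma 2(b) gives $\mathbb ET_3^2\le9H\,\mathbb EY$.

*Fourth,* let $T_4=\sum_t(\boldsymbol\xi^\varepsilon_t)^\top J\boldsymbol\delta_t$. Here $\boldsymbol\xi^\varepsilon_t=\sum_{u<t}W_t\cdots W_{u+1}\boldsymbol\varepsilon_u$ is $\mathcal F_t$-measurable, and the matrix multiplying $\boldsymbol\varepsilon_u$ is $\mathcal G_{u+1}$-measurable. Applying Lemma 2(a) and then Lemma 2(b),

$$\mathbb ET_4^2\le144\sum_{u<t}\mathbb E\|W_t\cdots W_{u+1}\|_F^2 .$$

For a product of $m$ smoothers, Hölder's inequality for Schatten norms and the arithmetic–geometric mean inequality give

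$$\Big\|\prod_jW_j\Big\|_F^2\le\prod_j\big(\operatorname{tr}W_j^{2m}\big)^{1/m}\le\frac1m\sum_j\operatorname{tr}W_j^{2m}.$$

Each time $j$ lies in at most $m$ intervals of length $m$, so $\mathbb ET_4^2\le144\,\mathbb ED$. The triangle inequality completes the proof. ∎

**Interpretation.** The quantities $Z$ and $Y$ measure what the smoothers lose when applied to the *true* trace and the *true* value. The leading approximation term is their product, so accuracy in one direction of time compensates for inaccuracy in the other. The bootstrapped targets themselves may be impossible to represent. Lemma 1 controls them on every sample path, which is why no completeness assumption is needed.

The next result applies to every estimator.

**Proposition 2.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $H\le n$ and $\theta,\varphi\in(0,\frac12]$. Let $\mathcal P$ consist of the problems with two actions, a fixed set of $132\,n\lceil\ln n\rceil^2$ states, $|z_t|\le\theta$, $|v_t|\le\varphi$ and $V(P)\le V$. Then*

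$$\mathcal R(\mathcal P)\ge c\Big(\frac Vn+\frac Hn\min\big\{H,\ (nH\theta^2\varphi^2)^{1/3}\big\}\Big).$$

*Proof.* The construction is in the next section and the proof is in Appendix B.

We now combine the two propositions. Measure how well the features describe a function $f$ by

$$\mathcal C(f)=\inf_w\Big\{\|w\|^2+n\sup_s|f(s)-w^\top x(s)|^2\Big\}.$$

**Theorem 1 (arbitrary features).** *Fix features with $\|x(s)\|\le1$ on an infinite state space. Let $\mathcal P$ consist of the problems with $\mathcal C(z_t)\le a$ and $\mathcal C(v_t)\le b$ for all $t$, and $V(P)\le V$. Suppose that $n\ge n_0$, $H\le n$, $a,b\in(0,n]$ and*

$$H\max(a,b)\le n\min(a,b)^2.\tag{4}$$

*Then, up to absolute constants,*

$$\mathcal R(\mathcal P)\asymp\frac Vn+\min\Big\{\frac{H^2}n,\ (ab)^{1/3}\Big(\frac Hn\Big)^{4/3}\Big\}.$$

*With $k=(Hab/n)^{1/3}$, Algorithm 1 attains this rate using $\eta=k/(1+k)$ if $k\le H$, and $\eta=1$ otherwise. This upper bound does not require $a,b\le n$.*

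*Proof.* If $\eta=1$, then $Z=Y=0$ and $D\le nH^2$. Lemma 3 and Proposition 1 give mean squared error $O((V+H^2)/n)$.

Now let $\eta=k/(1+k)$. By (3), for any function $f$ evaluated at the states of time $t$,

$$\boldsymbol f^\top Q_t\boldsymbol f\le\frac1k\boldsymbol f^\top(I+X_tX_t^\top)^{-1}\boldsymbol f=\frac1k\min_w\big\{\|\boldsymbol f-X_tw\|^2+\|w\|^2\big\}\le\frac{\mathcal C(f)}k .$$

Put $Z_0=Ha/k$ and $Y_0=Hb/k$, so that $Z_0Y_0=Hkn$. Condition (4) says that $k\le\min(a,b)$, and hence $Z_0,Y_0\ge H$.

We have $Z\le Z_0$ almost surely. Since $v_t$ has mean zero, $\mathbb E\|\boldsymbol v_t-\boldsymbol c_t\|^2\le1$, and so $\mathbb EY\le2Y_0+2H\le4Y_0$. For $r\in[0,1)$ we have $\sum_{m\ge1}r^{2m}\le(1-r)^{-1}-1$. Therefore

$$D\le\sum_t\operatorname{tr}(Q_t^{-1}-I)=k\sum_t\operatorname{tr}(I+X_tX_t^\top)\le2Hkn .$$

The four terms in Proposition 1 and the term $10H$ in Lemma 3 thus sum to at most $41\sqrt{Hkn}$. This gives

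$$\|\hat g-g\|_{L^2}\le\sqrt{V(P)/n}+5\sqrt{H/n}+82\sqrt{Hk/n},$$

which proves the upper bound.

For the lower bound, apply Proposition 2 with $\theta=\frac12\sqrt{a/n}$ and $\varphi=\frac12\sqrt{b/n}$. Its problems belong to $\mathcal P$, as is seen by extending $z_t$ and $v_t$ by zero and taking $w=0$. ∎

**Interpretation.** Given $H\le n$, condition (4) is automatic when $a=b\ge1$. In particular, if $z_t$ and $v_t$ are linear in the features with bounded weights, then $H$ episodes already give error $O(V/n)$. The dimension of the features and the conditioning of their covariance play no role. The theorem also prescribes the mixture: when $1\le k\le H$, an episode should retain its own trace for about $k$ steps.

For smooth functions we can remove the dependence on a particular choice of features. The unit Hölder ball of order $\alpha$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $r=\lceil\alpha\rceil-1$ are bounded by one, and whose derivatives of order $r$ are $(\alpha-r)$-Hölder with constant one.

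**Theorem 2 (smooth traces and values).** *Let $0<\alpha,\beta<d/2$. Let $\mathcal P$ consist of the problems on $[0,1]^d$ with $V(P)\le V$ whose $z_t$ and $v_t$ have versions in the unit Hölder balls of orders $\alpha$ and $\beta$. Put*

$$\Delta=H^{4/3}\,n^{-\frac23\left(1+\frac{\alpha+\beta}d\right)},\qquad\varrho=\min\Big\{1,\ 2-\frac{4\max(\alpha,\beta)-2\min(\alpha,\beta)}d\Big\}.$$

*For $n\ge n_0$ and $H\le n^\varrho$, with constants depending only on $\alpha,\beta,d$,*

$$\frac Vn+\min\Big\{\frac{H^2}n,\frac\Delta{(\ln n)^{4/3}}\Big\}\ \lesssim\ \mathcal R(\mathcal P)\ \lesssim\ \frac Vn+\min\Big\{\frac{H^2}n,\Delta\Big\}.$$

*Algorithm 1 attains the upper bound with features that depend only on $n$ and $d$.*

*Proof.* See Appendix C.

**Interpretation.** The exponent $\varrho$ is always positive. It equals one when $\alpha=\beta$, or when both orders are at most $d/4$. Take $V=17H$, so that an exact critic has error $O(H/n)$ and REINFORCE has error $O(H^2/n)$. Within the range of the theorem, and up to the logarithm, having to learn multiplies the error $H/n$ by

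$$\big(H\,n^{1-2(\alpha+\beta)/d}\big)^{1/3},\quad\text{clipped to }[1,H].$$

There are three regimes.

- If $\alpha+\beta<d/2$, the factor grows with $n$. Once $n^{1-2(\alpha+\beta)/d}\ge H^2(\ln n)^4$, REINFORCE is minimax optimal up to a constant, although it makes no use of the Markov property.
- If $\alpha+\beta=d/2$, the risk is $H^{4/3}/n$, up to the logarithm.
- If $\alpha+\beta>d/2$, the error falls to $O(H/n)$ at $n\approx H^{d/(2\alpha+2\beta-d)}$. Up to logarithms, no estimator gets there sooner.

## A masked multi-chain

The environment behind Proposition 2 consists of $M$ parallel chains. An episode starts in a random chain $c$ and stays there. Actions are $\pm1$, and the policy is a softmax evaluated at the uniform distribution, so that $\psi_t=A_t$.

Each chain has a sign $\sigma_c\in\{\pm1\}$. Each episode carries a bit $\ell_t\in\{\pm1\}$, initially uniform. Time is divided into $B=\lfloor H/(2k)\rfloor$ blocks of $2k$ steps, for an integer $1\le k\le H/2$.

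- **Writing steps.** At step $j\le k$ of a block, the reward is zero. With probability $1/j$, the bit is redrawn with mean $\theta A_t$. Otherwise it is kept. This is reservoir sampling (Vitter 1985): the final bit reflects one of the $k$ actions, chosen uniformly.
- **Reading steps.** In the next $k$ steps the bit is kept. Rewards are $\pm1$, conditionally independent, with mean $\sigma_c\varphi\ell_t/k$.

After the last block, the bit is kept and rewards are zero. The observed state is $S_t=(c,\ h_{c,t}\ell_t)$, where the *masks* $h_{c,t}\in\{\pm1\}$ are unknown parameters of the environment. For fixed masks, this state is Markov.

**Lemma 4.** *Let $\theta,\varphi\in(0,\frac12]$ and $g_0=B\theta\varphi$.*

*(a) For all masks, $|z_t|\le\theta$, $|v_t|\le\varphi$ and $V(P)\le g_0^2+16H$. The gradient is $g=g_0\,\mathbb E\sigma_c$, where $c$ is the initial chain.*

*(b) Let $P_\pm$ be the law of one episode in a given chain with sign $\pm1$, averaged over independent uniform masks. Then $\mathrm{KL}(P_+\|P_-)\le16H\theta^2\varphi^2/k^3$.*

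*Proof.* See Appendix B.

**Interpretation.** Under random masks, a lone episode does not show when its bit was overwritten. Every action in a block is then a candidate cause of every reward, which produces the factor $k^{-3}$.

Two episodes in the same chain are much more informative, because multiplying their masked bits cancels the masks. We cannot exclude such meetings by using very many chains, since smoothness would then force $\theta$ and $\varphi$ to be tiny. Instead, we correlate the sign of each chain with its probability. Chains visited several times then reveal essentially nothing about the sign of $g$.

## Discussion and extensions

### A forward view

Unrolling (2) and transposing gives

$$\hat g=\frac1{n-1}\sum_t\boldsymbol\psi_t^\top\boldsymbol G_t,\qquad\boldsymbol G_H=J\boldsymbol R_H,\qquad\boldsymbol G_t=J\boldsymbol R_t+W_{t+1}\boldsymbol G_{t+1}.$$

For Algorithm 1, $\boldsymbol G_t$ is a $\lambda$-return with $\lambda=\eta$, as in generalised advantage estimation (Schulman et al. 2016). Its critic is fitted on the same batch, backward in time. Our theorems therefore also cover this actor-critic, whose error bound involves the expected trace although it never represents one. This form needs one scalar regression per time step, however many parameters the policy has.

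### Relation to model-based and semiparametric estimation

The estimator of Ni et al. (2022) is equivalent to a model-based one. Its finite-sample guarantee assumes Bellman completeness, invertible feature covariances, and a number of episodes at least of order $H^2$ times the feature dimension. Theorem 1 needs none of these, but it assumes (1) and that $z_t$ is approximable. Both Ni et al. and Kallus and Uehara (2020) cover off-policy data and obtain exact asymptotic constants, which we do not. Duan and Wainwright (2022) prove upper and lower bounds for multi-step kernel methods in the different problem of estimating a value function under mixing.

The threshold $\alpha+\beta=d/2$ is known for single-stage problems with two unknown regression functions (Donald and Newey 1994; Robins et al. 2009). There it governs whether the rate $n^{-1/2}$ is attained. Here that rate is always available, and the threshold governs the dependence on the horizon.

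Our lower bound uses moment-matched priors (Cai and Low 2011; Wu and Yang 2016). Aronow and Lopatto (2026) apply moment matching under an irregular covariate distribution to variance estimation.

### Limitations

Several questions remain open. Theorem 2 has a logarithmic gap, and for very unequal smoothness it covers only $H\le n^\varrho$. The choice of $\eta$ uses known bounds on the approximation costs. The lower bound uses time-dependent dynamics and an irregular state distribution, so it need not hold for stationary or smooth environments. Finally, the results concern gradient estimation at a fixed policy, and do not give lower bounds for policy optimisation with adaptively collected data.

## Conclusion

For bounded on-policy problems in the stated range of horizons, the cost of learning to assign credit depends on the product of two approximation costs: one for the value and one for the expected trace. Between the error of an exact critic and that of REINFORCE lies a regime whose horizon exponent is $4/3$. A tuned mixture trace attains the minimax rate across these regimes, up to constants for general features and up to a logarithm for Hölder classes.

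## Appendix

### A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* By (1), $|\delta_t|\le4$ and $|\varepsilon_t|\le3$. The Bellman equation gives $\mathbb E[\boldsymbol\delta_t|\mathcal F_t]=\boldsymbol0$.

By the Markov property, $\mathbb E[e_t|S_t,S_{t+1}]=z_t$. Hence $z_{t+1}=\mathbb E[z_t+\psi_t|S_{t+1}]$. Past and future are independent given $S_{t+1}$, so $\mathbb E[\boldsymbol\varepsilon_t|\mathcal G_{t+1}]=\boldsymbol0$.

In (a), the terms with index below $t$ are $\mathcal F_t$-measurable. In (b), the terms with index above $t$ are $\mathcal G_{t+1}$-measurable. In both cases the terms are therefore orthogonal in $L^2$. The episodes remain independent under either conditioning. The conditional covariance matrices of $\boldsymbol\delta_t$ and $\boldsymbol\varepsilon_t$ are thus diagonal, with entries at most $16$ and $9$. ∎

*Proof of Lemma 3.* For episodes $i$ and $j$, let

$$\Phi_{ij}=\sum_{t\le H}(z^i_t+\psi^i_t)\tilde R^j_t+\sum_{t<H}\varepsilon^i_tv^j_{t+1}.$$

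Expanding $J$ gives

$$g^*=\frac1n\sum_i\Phi_{ii}-\frac1{n(n-1)}\sum_{i\ne j}\Phi_{ij}.$$

Substitute the definitions of $\varepsilon_t$ and $\delta_t$, and use $z_1=v_{H+1}=0$. Dropping the episode index,

$$\Phi_{ii}=\sum_t(z_t+\psi_t)(\delta_t+v_t)-\sum_tz_tv_t=\sum_t\psi_t\delta_t+\sum_t(z_t\delta_t+\psi_tv_t).$$

The first sum on the right has mean $g$ and variance $V(P)$. The second is a martingale with increments bounded by $5$. These give the first two terms of the bound.

For $i\ne j$ we have $|\Phi_{ij}|\le7H$. Every factor in its definition has mean zero, so $\Phi_{ij}$ has mean zero given either episode. Two such terms are therefore orthogonal unless they involve the same pair of episodes. The off-diagonal average has second moment at most $2(7H)^2/(n(n-1))$, which is below $(10H/(n-1))^2$. ∎

### B. Proofs of Lemma 4 and Proposition 2

*Proof of Lemma 4.* (a) Condition on the chain and write $\sigma=\sigma_c$. The bit is uniform at all times, so rewards have mean zero and $z_t=m_t\ell_t$, where $m_t=\mathbb E[e_t\ell_t]$. At writing step $j$,

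$$m_{t+1}=(1-1/j)\,m_t+\theta/j,$$

and at all other steps $m_{t+1}=m_t$. Hence $m_t=\theta$ for $t\ge2$.

Future redraws have mean zero, so only the present bit contributes to the value. The bit present just after writing step $j$ survives to the reading steps with probability $\prod_{i=j+1}^k(1-1/i)=j/k$. The value at that time is $\sigma\varphi\ell\,j/k$, where $\ell$ is that bit. With $j$ reading steps left, the value has the same form. After the last block it is zero. Thus $|v_t|\le\varphi$.

It follows that $\mathbb E[\psi_t\delta_t|\mathcal F_t]$ equals $(\theta/j)\,\sigma\varphi j/k=\sigma\theta\varphi/k$ at writing steps, and zero otherwise. So $\sum_t\psi_t\delta_t$ is $\sigma_cg_0$ plus a martingale of variance at most $16H$. The martingale is uncorrelated with $\sigma_c$, which is determined by $S_1$. This proves (a).

(b) With uniform masks, the masked bits of one episode are uniform and independent of its actions and rewards. The action–reward sequences of different blocks are independent, because each block begins with a redraw.

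In one block, let $\bar A$ be the mean of the $k$ writing actions, and let $r_1,\dots,r_k$ be the reading rewards. The reading actions are independent of these variables. Given the writing actions, the final bit has mean $\theta\bar A$. Put

$$\Pi_\pm=\prod_{j=1}^k\Big(1\pm\frac{\varphi r_j}k\Big),\qquad F=\frac{\Pi_++\Pi_-}2,\qquad G=\frac{\Pi_+-\Pi_-}2 .$$

Relative to the uniform distribution, the block has density $F+\sigma\theta\bar AG$. Since $|G|\le F$ and $F\ge(1-\varphi/k)^k\ge\frac12$, this density is at least $\frac14$.

Under the uniform distribution, $\bar A$ and $G$ are independent and $\mathbb E\bar A^2=1/k$. Expanding $G$ in orthonormal monomials gives

$$\mathbb EG^2\le(1+\varphi^2/k^2)^k-1\le2\varphi^2/k.$$

The $\chi^2$-divergence between the two signs is therefore at most $4\,\mathbb E(2\theta\bar AG)^2\le32\theta^2\varphi^2/k^2$. It bounds the KL divergence, which adds over the $B\le H/(2k)$ blocks. ∎

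*Proof of Proposition 2.* We use the following standard facts.

- If two laws have total variation distance $\mathrm{TV}\le\frac12$, every test between them has average error at least $\frac14$.
- Pinsker's inequality gives $\mathrm{TV}^2\le\mathrm{KL}/2$.
- The squared Hellinger distance $\mathsf h^2=\int(\sqrt p-\sqrt q)^2$ is jointly convex and subadditive over products, and $\mathrm{TV}^2\le\mathsf h^2\le\mathrm{KL}$.

It suffices to prove the two terms of the bound separately.

**Step 1: the term $V/n$.** Take two absorbing states $\sigma=\pm1$ with rewards $R_t=\sigma\rho A_t$, where $\rho=\sqrt{V/17}/H\le1$. Then $z=v=0$ and $\sum_t\psi_t\delta_t=\sigma\rho H$, so $V(P)\le V$.

Consider the two initial distributions with $\mathbb E\sigma=\pm1/(4\sqrt n)$. Their gradients are $\pm\rho H/(4\sqrt n)$, and the KL divergence between the samples is at most $\frac12$. Any estimator therefore has the wrong sign with average probability at least $\frac14$. The risk is at least $\rho^2H^2/(64n)=V/(1088n)$.

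**Step 2: parameters.** Let $\kappa=\min\{H,(nH\theta^2\varphi^2)^{1/3}\}$. If $\kappa<2$, Step 1 suffices. Otherwise let $k=\lfloor\kappa/2\rfloor$, so that $\kappa/4\le k\le H/2$. Decrease $\varphi$ until $nH\theta^2\varphi^2=k^3/1000$. Since $H/(4k)\le B\le H/(2k)$ and $k\le n$,

$$\frac{Hk}{16000\,n}\le g_0^2\le H,\qquad\mathrm{KL}(P_+\|P_-)\le\frac{0.016}n .\tag{5}$$

By Lemma 4, every masked multi-chain with these parameters has $V(P)\le17H\le V$.

**Step 3: a signed measure.** Let $L=\lceil\ln n\rceil$ and $\mathcal I=[1/(4L^2),1]$. Markov's inequality for polynomials states that $\max_{[0,1]}|p'|\le2L^2\max_{[0,1]}|p|$ whenever $\deg p\le L$. Consequently

$$\max_{[0,1]}|p|\le\max_{\mathcal I}|p|+\tfrac12\max_{[0,1]}|p|,$$

and so $|p(0)|\le2\max_{\mathcal I}|p|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $\mathcal I$ with

$$|\omega|(\mathcal I)\le2,\qquad\int d\omega=1,\qquad\int\mu^j\,d\omega(\mu)=0\quad(1\le j\le L).\tag{6}$$

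Let $\tau=d\omega/d|\omega|\in\{\pm1\}$. Define a probability measure by

$$\nu(d\mu)=\frac{e^\mu}{\Lambda\mu}\,|\omega|(d\mu),$$

whose normalising constant satisfies $1\le\Lambda\le8eL^2$. Take $M=\lceil2n\Lambda\rceil$ chains. Then $2n\le M/\Lambda\le3n$, and the number of states is $2M\le132\,nL^2$.

**Step 4: two priors.** Draw $\mu_1,\dots,\mu_M$ independently from $\nu$, and draw independent uniform masks. Put

$$U=\sum_c\mu_c,\qquad U'=\sum_c\mu_c\tau(\mu_c).$$

Chain $c$ has initial probability $\mu_c/U$. Under hypothesis $\chi\in\{\pm1\}$, its sign is $\sigma_c=\chi\tau(\mu_c)$. The gradient is then $g=\chi g_0U'/U$.

Consider the experiment that observes $N_c\sim\mathrm{Poisson}(\mu_c)$ episodes from each chain $c$, independently, and let $N=\sum_cN_c$. Given the environment and $N$, these episodes in random order are $N$ independent episodes of that environment.

We have $\mathbb EN=\mathbb EU=(M/\Lambda)\int e^\mu d|\omega|\in[2n,17n]$. By (6) and Taylor's theorem, for large $n$,

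$$\mathbb EU'=\frac M\Lambda\int e^\mu\,d\omega\ge2n\Big(1-\frac{2e}{(L+1)!}\Big)\ge n .$$

Since $\mu_c\le1$, the variances of $U$ and $U'$ are at most $17n$, and that of $N$ is at most $34n$. By Chebyshev's inequality, with probability at least $1-119/n$,

$$N\ge n,\qquad U\le18n,\qquad U'\ge n/2.\tag{7}$$

On this event, $\chi g\ge g_0/36$.

**Step 5: the priors are hard to distinguish.** Under either hypothesis, the data from different chains are independent. For $j\ge1$,

$$\Pr(N_c=j)=\frac{\int\mu^{j-1}d|\omega|}{\Lambda\,j!}\le\frac2{\Lambda\,j!},\qquad\mathbb E\big[\tau(\mu_c)\mathbf 1\{N_c=j\}\big]=\frac{\int\mu^{j-1}d\omega}{\Lambda\,j!}.$$

The law of $N_c$ does not depend on $\chi$. Given $N_c$ and $\sigma_c$, the episodes of chain $c$ do not depend on $\mu_c$. We bound the squared Hellinger distance for one chain by conditioning on $N_c$.

- If $N_c=0$, there are no episodes.
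- If $N_c=1$, the conditional laws are $qP_++(1-q)P_-$ and $qP_-+(1-q)P_+$ for some $q\in[0,1]$. By convexity and (5), $\mathsf h^2\le0.016/n$.
- If $2\le N_c\le L+1$, then $\tau(\mu_c)$ is conditionally uniform by (6). The two conditional laws coincide.
- If $N_c\ge L+2$, we use $\mathsf h^2\le2$.

Summing over the chains, the whole experiment satisfies

$$\mathsf h^2\le\frac M\Lambda\Big(\frac{0.032}n+\frac8{(L+2)!}\Big)\le0.096+\frac{24n}{(L+2)!}\le\frac14$$

for large $n$. Every test for $\chi$ thus has average error at least $\frac14$.

**Step 6: from testing to estimation.** Given an estimator, form the following test. If $N\ge n$, run the estimator on the first $n$ episodes in random order and report the sign of its output. Otherwise guess.

For large $n$, the test errs and (7) holds with probability at least $\frac14-119/n\ge\frac18$. On that event, $|\hat g-g|\ge g_0/36$. Given the environment and $N\ge n$, the estimator's input consists of $n$ independent episodes. Some environment therefore has mean squared error at least $g_0^2/(8\cdot36^2)$. By (5), this is at least a constant multiple of $H\kappa/n$. ∎

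### C. Proof of Theorem 2

Constants in this section depend only on $\alpha,\beta,d$.

**Upper bound.** Let $m=\lfloor d^{-1}\log_2n\rfloor$. For $0\le j\le m$, partition $[0,1]^d$ into dyadic cubes $K$ of side $2^{-j}$, with lower corners $s_K$. For each such cube and each multi-index $\iota$ with $|\iota|\le d$, take the feature

$$x_{j,K,\iota}(s)=\frac{c_d}{m-j+1}\,\mathbf 1\{s\in K\}\,\big(2^j(s-s_K)\big)^\iota .$$

Each state lies in one cube per level, and $\sum_{i\ge1}i^{-2}<\infty$. A suitable $c_d>0$ therefore ensures $\|x(s)\|\le1$.

Let $f$ lie in the unit Hölder ball of order $\alpha$. On each cube of level $j$, let $f_j$ be the Taylor polynomial of $f$ at $s_K$ of degree $\lceil\alpha\rceil-1$. Set $f_{-1}=0$. Then $\|f-f_j\|_\infty\lesssim2^{-j\alpha}$.

On each of the $2^{jd}$ cubes of level $j$, the difference $f_j-f_{j-1}$ is a polynomial of degree at most $d$ with supremum $\lesssim2^{-j\alpha}$. By equivalence of norms on polynomials of bounded degree, its coefficients in the variable $2^j(s-s_K)$ are also $\lesssim2^{-j\alpha}$. Hence $f_m=w^\top x$, where

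$$\|w\|^2\lesssim\sum_{j=0}^m(m-j+1)^2\,2^{j(d-2\alpha)}\lesssim2^{m(d-2\alpha)}\le n^{1-2\alpha/d}.$$

The second inequality uses $\alpha<d/2$. Also $n\|f-f_m\|_\infty^2\lesssim n^{1-2\alpha/d}$. The same argument applies with $\beta$. For a common constant $C\ge1$, we may therefore take

$$a=Cn^{1-2\alpha/d},\qquad b=Cn^{1-2\beta/d}$$

in Theorem 1. The assumption $H\le n^\varrho$ implies (4), and $(ab)^{1/3}(H/n)^{4/3}=C^{2/3}\Delta$.

**Lower bound.** Place the states of Proposition 2 on a grid in $[0,1]^d$ with spacing $h\asymp(n\ln^2n)^{-1/d}$. Let $\phi$ be a smooth function supported in the ball of radius $\frac13$, with $\phi(0)=1$. Values $f_i$ at the grid points $s_i$ extend to the function

$$s\mapsto\sum_if_i\,\phi\big((s-s_i)/h\big).$$

The summands have disjoint supports, so this function has Hölder norm of order $\alpha$ at most $C'h^{-\alpha}\max_i|f_i|$, and likewise for $\beta$.

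With $\theta=c'h^\alpha$ and $\varphi=c'h^\beta$ for a small enough constant $c'$, all problems of Proposition 2 thus belong to $\mathcal P$. Finally,

$$\frac Hn\,(nH\theta^2\varphi^2)^{1/3}\asymp\Delta\,(\ln n)^{-\frac{4(\alpha+\beta)}{3d}}\ge\frac{\Delta}{(\ln n)^{4/3}},$$

because $\alpha+\beta<d$. ∎
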